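# How Many Meta-inductivists Can a Demon Deceive? The Limits of Deception in Prediction Games

Claude

*Autonomous unpublished manuscript*

The meta-inductive justification of induction fails for a single deterministic predictor of discrete events, since a demon can falsify all her predictions. This article asks how many such predictors can be deceived at once, assuming bounded losses and finitely many accessible methods. It proves a dichotomy. In every prediction game, either a demon with sufficiently many methods can keep every member of any finite society a fixed distance behind the best method, or there are societies of every size in which, at each late time, all but a bounded number of members are approximately optimal. The bound depends only on the game and the tolerance, though the identity of the exceptions may change. All games with finitely many possible events are of the second kind. For zero-one loss, the best long-run guarantee for the $t$-th worst member is determined up to an absolute factor. It is exactly $1/(2^{t+1}-2)$ for two possible events and exactly $1/(t+1)$ for more than $t$. No randomization or sharing of success is used.

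**1. Introduction and Basic Notions.** Schurz (2008) proposed to answer Hume by proving that induction, applied to the track records of competing methods, does as well in the long run as the best of these methods in every possible world. He obtained this result for real-valued predictions with a convex loss. He also recorded two obstacles. A predictor who commits herself to one method in each round can be ruined by *systematic deceivers*, who err whenever she follows them (sec. 5). And a predictor who must answer yes or no can be ruined by a demonic stream of events (sec. 8; cf. Cover 1965). The second obstacle affects Hume's own examples, such as whether the sun will rise.

Both arguments show that a demon can defeat one person. A skeptic needs more if he wants to discredit meta-induction as a policy for people in general. I will determine how much more he can have.

A *game* consists of a nonempty set $Y$ of predictions, a nonempty set $E$ of events, and a loss function $l:Y\times E\to[0,1]$. In the *zero-one game with $q$ values*, $Y=E$ has $q\ge2$ elements (possibly infinitely many), and the loss is 0 for a true prediction and 1 for a false one. The case $q=2$ is the *binary* game. In round $n$, each of $m$ methods announces a prediction, then the meta-inductivists predict, and then the event $e_n$ is revealed. Write $L_n(P)$ for the total loss of a player $P$ in the first $n$ rounds. The *deficit* of meta-inductivist $i$ is

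$$d_n(i):=\frac{L_n(i)-\min_P L_n(P)}{n},$$

where $P$ ranges over the methods. This is the amount by which her success rate falls short of the best one. She is an *$\varepsilon$-victim* at time $n$ if $d_n(i)>\varepsilon$.

The main results are a characterization of the games in which the number of victims can be bounded (Theorem 3) and a determination of the bound for zero-one games (Theorem 4). Theorem 2 answers the corresponding question about systematic deceivers. As an illustration, let ten billion people play the binary game with access to a thousand methods. They can predict so that, in every world and at every time from the millionth round on, at most five of them trail the best method by more than two percentage points.

**2. Randomization, Sharing, and Their Shortcomings.** Two remedies for discrete games are standard (cf. Schurz 2019, chap. 6; Feldbacher-Escamilla 2019). The first is to predict at random, with probabilities supplied by a real-valued meta-inductivist (Cesa-Bianchi and Lugosi 2006, chap. 4). Its guarantee assumes that the event does not depend on the outcome of the random choice. That is an assumption about the world, and it excludes the clairvoyant adversaries whom the optimality argument was meant to cover.

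The second is the collective of Schurz (2008, Theorem 5). If the real-valued meta-inductivist predicts $p$, then the first $pk$ of $k$ members (rounded to an integer) predict 1 and the others predict 0. Their *mean* deficit is at most $1/(2k)$ in the long run. This becomes a guarantee for individuals if they share their success.

Without sharing, the collective may serve its members very badly. Suppose that the event is always 1, that $P_1$ is right exactly in odd rounds, and that $P_2$ is right exactly in even rounds. Before an odd round the methods are tied. Before an even round the leader is about to predict 0. So $p\le1/2$ throughout, and $\lfloor k/2\rfloor$ members never make a true prediction. The sun rises every day, and half the collective denies it every day.

I keep the idea of a collective, but judge each member by her own predictions alone.

**3. Societies of Predictors.** A *society* consists of $k$ deterministic strategies. Each has as input the past events and the methods' past and present predictions. I assume throughout that $k$ and $m$ are finite and at least 2, and that the society may be designed for them. A *world* is any sequence of events together with any sequence of predictions of the methods. Since the members are deterministic, a result about all worlds covers demons who know everything the members will do.

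For a vector $z$, let $z^{(t)}$ be its $t$-th largest coordinate. Thus $d_n^{(t)}$ is the deficit of the $t$-th worst member at time $n$.

**Definition.** Deception Value. For a given game,

$$V_t:=\sup_{m}\ \sup_{k\ge t}\ \inf_{\text{societies}}\ \sup_{\text{worlds}}\ \limsup_{n\to\infty}d_n^{(t)}.$$

The *victim number* $N(\varepsilon)$ is the number of $t$ with $V_t>\varepsilon$.

So $V_t$ is the deficit which a demon can inflict on $t$ people simultaneously, if he may choose the size of the society and of the pool of methods. If $N(\varepsilon)$ is finite, it bounds the number of victims in the limit, however many people he has to choose from.

A *mixture* $w$ is a probability distribution on finitely many predictions, and $l(w,e):=\sum_y w(y)l(y,e)$. Mixtures serve only in calculations; no member draws from them. For finite $q\ge2$ I put

$$\beta:=\frac q{q-1},\qquad \delta_t(q):=\frac1{q(\beta^t-1)}.$$

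Note that $1+\beta+\dots+\beta^{t-1}=(q-1)(\beta^t-1)$, that $\beta^{q-1}<\exp(1)<\beta^q$, and that $\delta_t(2)=1/(2^{t+1}-2)$.

The closest mathematical work is in the theory of codes with feedback. With two options of constant equal weight, exactly one of which fails, the allocation game of Section 4 is equivalent to the coin game of that theory (Berlekamp 1964; Spencer and Winkler 1992). In my notation, Gupta and Zhang (2024) show that the adversary can force the value $\delta_t(2)$ in the coin game, and that this is tight for $t=3$; the case $t=2$ is Berlekamp's. The binary constant is therefore theirs, and their theorem implies the binary lower bound for large societies. The proof of Theorem 2.2 extends their recursive adversary to $m$ methods. I claim no priority concerning the coin game itself. Meta-induction requires us to handle weights that the world keeps changing, many options, and arbitrary losses.

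Several tools are also borrowed. Lemmas 1 and 2 are variants of Blackwell's (1956) approachability argument, the first with the exponential potential and decreasing learning rate of online learning (cf. Chernov and Zhdanov 2010). The allocation step is the largest-first rule of Graham (1969). Weights growing in the ratio $q/(q-1)$ also occur in robust scheduling (Eberle et al. 2023). The approximation of mixtures by sparse ones is familiar from game theory (Althöfer 1994; Lipton and Young 1994) and has been applied to online learning by Hanneke, Livni, and Moran (2021).

**4. The Graded Society.** The society cannot prevent all losses, so it will write some of them off. In the following lemma, $Z_n$ is the set of write-offs permitted at time $n$. It need not be convex.

**Lemma 1.** Let $R_n=v_1+\dots+v_n\in\mathbb R^k$, where any two coordinates of each $v_n$ differ by at most 1. Let $Z_0=\{0\},Z_1,Z_2,\dots$ be nonempty compact subsets of $\mathbb R^k$, let $h\ge0$, and put $\eta_n:=\frac2{1+h}\sqrt{\ln k/n}$. Suppose that for every $n\ge1$ there are a minimizer $z\in Z_{n-1}$ of

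$$\sum_i\exp\big(\eta_n(R_{n-1}(i)-z_i)\big),$$

with summands $a_i$, and a vector $y\in[0,h]^k$, such that

$$z+y\in Z_n\quad\text{and}\quad\sum_i a_iv_n(i)\le\sum_i a_iy_i.$$

Then for every $n\ge1$ some $z\in Z_n$ satisfies $R_n(i)\le z_i+(1+h)\sqrt{n\ln k}$ for all $i$.

*Proof:* Put

$$G_n(\eta):=\min_{z\in Z_n}\frac1\eta\ln\Big(\frac1k\sum_i\exp\big(\eta(R_n(i)-z_i)\big)\Big).$$

Then $G_0=0$, and $G_n$ is nondecreasing in $\eta$ by the power mean inequality. Under the distribution proportional to $(a_i)$, the variable $v_n(i)-y_i$ has mean at most 0 and lies in an interval of length $1+h$. By Hoeffding's lemma (Cesa-Bianchi and Lugosi 2006, Lemma 2.2), the mean of $\exp(\eta_n(v_n(i)-y_i))$ is therefore at most $\exp(\eta_n^2(1+h)^2/8)$. Using $z+y$ in the minimum gives

$$G_n(\eta_n)\le G_{n-1}(\eta_n)+\eta_n(1+h)^2/8.$$

Since $\eta_n$ decreases and $\sum_{s\le n}s^{-1/2}\le2\sqrt n$, we obtain $G_n(\eta_n)\le\frac12(1+h)\sqrt{n\ln k}$. For the minimizing $z$, every $R_n(i)-z_i$ is at most $G_n(\eta_n)+(\ln k)/\eta_n$, which gives the claim. QED

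As a first application, index the coordinates by the $m$ methods and take $h=0$ and $Z_n=\{0\}$. Give method $P$ a weight proportional to $\exp(-2\sqrt{\ln m/n}\,L_{n-1}(P))$, and call the resulting mixture $w_n$ of the methods' predictions the *reference mixture*. Let $v_n(P)$ be its loss minus that of $P$. Then $\sum_Pa_Pv_n(P)=0$, and we recover the known bound

$$\sum_{s\le n}l(w_s,e_s)\le\min_PL_n(P)+\sqrt{n\ln m}.\tag{1}$$

The task is to pass this guarantee on to individuals. Consider the following *allocation game*. In round $n$ an arbitrary probability vector $w_n$ on $q$ options is announced. Each member $i$ chooses an option $x_i$. Then arbitrary losses $\ell_n(1),\dots,\ell_n(q)\in[0,1]$ are revealed. Put

$$v_n(i):=\ell_n(x_i)-\sum_xw_n(x)\ell_n(x),\qquad R_n:=v_1+\dots+v_n.$$

**Definition.** The Graded Strategy. Fix $h>0$ and take $\eta_n$ from Lemma 1. In round $n$:

1. Rank the members so that $R_{n-1}(1)\ge\dots\ge R_{n-1}(k)$, and put $b_j:=\exp(\eta_nR_{n-1}(j))$.
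2. Give the member of rank $j$ the weight $a_j:=\min(b_j,\lambda\beta^{j-1})$, where $\lambda\in(0,b_1]$ is determined by
$$\sum_j\beta^{j-1}\ln(b_j/a_j)=\eta_n(n-1)h.$$
3. Give each option $x$ an initial *room* of $w_n(x)\sum_ja_j$. In order of decreasing weight, each member chooses an option with the largest room, and her weight is subtracted from that room. Rooms may become negative.

Ties are broken by a fixed order. The number $\lambda$ exists and is unique, because the sum in step 2 decreases continuously and strictly from infinity to 0 on $(0,b_1]$. Each member can carry out the whole calculation herself, so no communication is needed.

One might expect the worst-off members to receive the largest weights. Instead they receive $\lambda,\lambda\beta,\lambda\beta^2,\dots$, with the smallest of these going to the very worst. They function as small change. With their help the society matches any $w_n$ up to an error of order $\lambda$, and this error can be charged to the worst-off member alone.

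**Theorem 1.** In the allocation game, the graded strategy ensures for all $n\ge1$ and $t\le k$ that

$$\frac{R_n^{(t)}}n\le\frac h{(q-1)(\beta^t-1)}+(1+h)\sqrt{\frac{\ln k}n}$$

in each of the following cases:

1.1. The losses are arbitrary, and $h=(q-1)^2/q$.

1.2. In each round one option has loss 0 and the others have loss 1, and $h=(q-1)(\beta^{q-1}-1)/q$.

*Proof:* We apply Lemma 1 with

$$\Phi(z):=\sum_j\beta^{j-1}z^{(j)},\qquad Z_n:=\{z\ge0:\Phi(z)\le nh\}.$$

Fix a round $n$, number the members by rank, and write $\eta=\eta_n$.

*Step 1: The weights come from a minimizer.* Put $z_j:=\eta^{-1}\ln(b_j/a_j)$. This vector is nonnegative and nonincreasing, and $\Phi(z)=(n-1)h$. Let $z'\in Z_{n-1}$. Sorting $z'$ into nonincreasing order preserves $\Phi(z')$ and, by the rearrangement inequality, does not increase $\sum_jb_j\exp(-\eta z'_j)$. So assume that it is sorted. For every $j$,

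$$a_j(z'_j-z_j)\le\lambda\beta^{j-1}(z'_j-z_j).$$

Indeed, either $a_j=\lambda\beta^{j-1}$, or else $a_j<\lambda\beta^{j-1}$ and $z_j=0\le z'_j$. By convexity of the exponential,

$$\sum_jb_j\exp(-\eta z'_j)\ge\sum_ja_j\big(1-\eta(z'_j-z_j)\big)\ge\sum_ja_j-\eta\lambda\big(\Phi(z')-\Phi(z)\big)\ge\sum_ja_j.$$

Hence $z$ is a minimizer, with summands $a_j$.

Take $y:=(h,0,\dots,0)$. Then $z+y\in Z_n$. Since $a_1=\lambda$, it remains to show that $\sum_ja_jv_n(j)\le\lambda h$.

*Step 2: There is enough small change.* Consider a member of weight $a$, and let $S$ be the total weight allocated after her. I claim that

$$S\ge(q-1)(a-\lambda).\tag{2}$$

The ranks with $b_j\ge\lambda\beta^{j-1}$ form an initial segment $1,\dots,r$. Their weights are $\lambda,\dots,\lambda\beta^{r-1}$, and all other weights are below $\lambda\beta^r$. Let $u\ge0$ be the least integer with $a\le\lambda\beta^u$. Then $u\le r$, so the weights $\lambda,\dots,\lambda\beta^{u-1}$ all occur, and they are strictly smaller than $a$. Their sum is $(q-1)(\lambda\beta^u-\lambda)$, which proves (2).

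*Step 3: Case 1.1.* Let $f_x$ be the final room of option $x$. Then

$$\sum_xf_x=0,\qquad\sum_ja_jv_n(j)=-\sum_xf_x\ell_n(x).\tag{3}$$

When a member of weight $a$ chooses, the rooms sum to $a+S$. The room she leaves is thus at least $(a+S)/q-a$, which by (2) is at least $-\lambda(q-1)/q$. Unused options have nonnegative room, and at most $q-1$ final rooms are negative. So (3) gives $\sum_ja_jv_n(j)\le\lambda(q-1)^2/q$.

*Step 4: Case 1.2.* By (3), $\sum_ja_jv_n(j)$ is now the final room of the option with loss 0. It suffices to bound $D:=\max_xf_x$, attained, say, at $x^*$. Number the used options other than $x^*$ as $1,\dots,p$, in reverse order of the times at which they receive their last member. Thus $p\le q-1$. Put $o_x:=D-f_x\ge0$ and $T_j:=o_1+\dots+o_j$, with $T_0=0$.

Let $a$ be the last weight allocated to option $j$. Just before this allocation, option $j$ has the largest room, namely $D+a-o_j$. Comparison with $x^*$ shows that $a-o_j\ge0$. All later weight goes to $1,\dots,j-1$ and $x^*$, and each such option $x$ receives at most $(D+a-o_j)-f_x=a-o_j+o_x$ of it. Since $o_{x^*}=0$, (2) yields

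$$(q-1)(a-\lambda)\le(q-1)(a-o_j)+T_{j-1}.$$

Hence $T_j\le\lambda+\beta T_{j-1}$, and so $T_p\le\lambda(q-1)(\beta^p-1)$. Unused options have nonnegative room, so $D+f_1+\dots+f_p\le0$, that is, $(p+1)D\le T_p$. Since $(\beta^p-1)/(p+1)$ increases with $p$, we get $D\le\lambda h$.

In both cases Lemma 1 applies. Every $z\in Z_n$ satisfies $z^{(t)}(1+\beta+\dots+\beta^{t-1})\le nh$, and the theorem follows. QED

**5. Systematic Deceivers and Their Limits.** A *one-favorite* member selects a method on the basis of earlier rounds only, and then repeats whatever it predicts. The methods may therefore know who will follow them before they speak. No convexity or other property of the loss, apart from boundedness, is needed to limit the damage.

**Theorem 2.** Let there be $m$ methods, and put $\beta=m/(m-1)$.

2.1. Short run: In every game there is, for every $k$, a society of one-favorite members such that in every world, for all $n\ge1$ and $t\le k$,
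$$d_n^{(t)}\le(m-1)\delta_t(m)+\sqrt{\ln m/n}+m\sqrt{\ln k/n}.$$

2.2. Long run: In the binary game, for every society of at least $m(m-1)(\beta^t-1)$ one-favorite members, there is a world with $\limsup_nd_n^{(t)}\ge\delta_t(m)/m$.

*Proof (Theorem 2.1):* Take the methods as options, with the weights of the reference mixture. These depend only on earlier rounds. Combine Theorem 1.1 with (1), noting that $1+h\le m$.

*Proof (Theorem 2.2):* The event is always 1, and in every round the demon lets exactly one method predict 0. Define

$$u_1:=0,\qquad u_{j+1}:=\left\lceil\frac{mu_j+1}{m-1}\right\rceil,\qquad K_j:=mu_j+1.$$

I claim the following. Suppose that $T$ rounds remain and that $K_j$ members have nonnegative integer *quotas* with sum at most $(u_j+1)T$. Then the demon can make $j$ of them err at least as often as their quotas demand.

While all quotas are positive, he lets the most popular favorite of the group err. At least $u_j+1$ members err, and their quotas are reduced by one. The hypothesis is preserved, so some quota reaches zero by the time the rounds run out. If $j=1$, we are done. Otherwise, remove that member, and keep the $K_{j-1}$ with the smallest quotas among the other $mu_j$. This is possible since $K_{j-1}\le(m-1)u_j$. If $T'$ rounds remain, their quotas sum to at most

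$$\frac{K_{j-1}}{mu_j}(u_j+1)T'\le(u_{j-1}+1)T',$$

the inequality being equivalent to $mu_{j-1}+1\le(m-1)u_j$. The claim follows by induction.

Since $u_{j+1}\le\beta u_j+1$, we have $K_{j+1}\le\beta K_j+m$, whence $K_t\le m(m-1)(\beta^t-1)$. So the society is large enough. In any block of $T$ rounds the demon can make $t$ members err at least $\lfloor T(u_t+1)/K_t\rfloor$ times each. Some method errs at most $n/m$ times in the first $n$ rounds. Using blocks so long that their predecessors are negligible, he obtains

$$\limsup_nd_n^{(t)}\ge\frac{u_t+1}{K_t}-\frac1m=\frac{m-1}{mK_t}\ge\frac{\delta_t(m)}m.\qquad\text{QED}$$

The two bounds decay in the same ratio. For fixed $m$ and $\varepsilon\to0$, the number of $\varepsilon$-victims that $m$ deceivers can force in large one-favorite societies is therefore, in the worst case over games,

$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln(m/(m-1))}.$$

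**6. A Dichotomy for Arbitrary Prediction Games.** The last bound grows with the number of methods. From now on the members may again inspect the methods' present predictions. When does this remove the dependence on $m$? We first need a general strategy for the demon, which even lets him name his victims in advance.

**Lemma 2.** Suppose that for every probability vector $(a_1,\dots,a_t)$ there is a mixture $w$ such that, for all $x_1,\dots,x_t\in Y$, some event $e$ satisfies

$$\sum_ia_il(x_i,e)-l(w,e)\ge\rho.\tag{4}$$

Then for every $\rho'<\rho$ there is an $m$ with the following property. For any $t$ members of any society facing $m$ methods, there is a world in which each of them has $\liminf_nd_n(i)\ge\rho'$. In particular, $V_t\ge\rho$.

*Proof:* The left side of (4) changes by at most the $\ell_1$-distance when $a$ or $w$ is changed. Take a sufficiently fine finite net of vectors $a$, and approximate their mixtures by mixtures whose weights have a common denominator $m\ge2$. The hypothesis then holds for every $a$, with $\rho'$ in place of $\rho$ and with a mixture that is the plain average of $m$ predictions, repetitions allowed.

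Let $U_n(i)$ be $n\rho'-L_n(i)$ plus the average total loss of the methods, and let $U_n^+$ be the positive part of this vector. In round $n$ the demon takes $a$ proportional to $U_{n-1}^+$, or arbitrary if that vector is zero. The methods announce the corresponding $m$ predictions. After the members have answered, he chooses the event according to (4), with $\rho'$ in place of $\rho$. The increment $\Delta=U_n-U_{n-1}$ is bounded and satisfies $\langle U_{n-1}^+,\Delta\rangle\le0$. In the Euclidean norm,

$$\|U_n^+\|^2\le\|U_{n-1}^++\Delta\|^2\le\|U_{n-1}^+\|^2+\|\Delta\|^2.$$

So $\|U_n^+\|=O(\sqrt n)$. The best method does at least as well as the average one, whence $d_n(i)\ge\rho'-U_n(i)/n$. QED

The decisive property of a game turns out to concern a single round.

**Definition.** Sparsity Gap.

$$\sigma_s:=\sup_w\ \inf_{w'}\ \sup_{e\in E}\ \big(l(w',e)-l(w,e)\big),$$

where $w$ ranges over all mixtures and $w'$ over mixtures of at most $s$ predictions. Let $s(\varepsilon)$ be the least $s\ge1$ with $\sigma_s\le\varepsilon$, or infinity if there is none.

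**Theorem 3.** For every game the following hold:

3.1. Bounds: For all $s,t\ge1$,
$$\sigma_t\le V_t\le\sigma_s+\frac1{\exp(t/s)-1}.$$
Consequently $s(\varepsilon)-1\le N(\varepsilon)\le s(\varepsilon/2)\ln(1+2/\varepsilon)$ for all $\varepsilon>0$.

3.2. Dichotomy: Exactly one of the following is true.

- (A) $N(\varepsilon)$ is finite for every $\varepsilon>0$.
- (B) There is a $c>0$ such that, for every $k$ and a suitable $m$, every society of $k$ members facing $m$ methods has a world in which *all* members satisfy $\liminf_nd_n(i)\ge c$.

Case (B) obtains if and only if $\lim_s\sigma_s>0$.

3.3. Finite games: If $Y$ or $E$ has at most $q$ elements, with $q$ finite, then (A) holds and $N(\varepsilon)\le q\ln(1+1/\varepsilon)$.

*Proof (Theorem 3.1):* Let $\rho<\sigma_t$. Then there is a mixture $w$ such that every mixture of at most $t$ predictions loses at least $\rho$ more than $w$ on some event. This $w$ satisfies (4) for every $a$. So $V_t\ge\sigma_t$ by Lemma 2.

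Let $\sigma>\sigma_s$. In each round, replace the reference mixture $w_n$ by a mixture $w'_n$ of at most $s$ predictions with $l(w'_n,e)\le l(w_n,e)+\sigma$ for all $e$. If $s=1$, all members make the single prediction, and (1) gives $V_t\le\sigma$. If $s\ge2$, use these predictions as the options of the allocation game, adding options of weight zero if there are fewer than $s$. By (1) and Theorem 1.1,

$$d_n^{(t)}\le\sigma+(s-1)\delta_t(s)+\sqrt{\ln m/n}+s\sqrt{\ln k/n}.$$

Since $(s-1)\delta_t(s)<1/(\exp(t/s)-1)$, the upper bound follows.

Finally, $t<s(\varepsilon)$ implies $V_t>\varepsilon$, while $t\ge s(\varepsilon/2)\ln(1+2/\varepsilon)$ implies $V_t\le\varepsilon$.

*Proof (Theorem 3.2):* The sequence $\sigma_s$ is nonincreasing. If its limit is not positive, then (A) holds by Theorem 3.1. If the limit is positive, apply Lemma 2 as above with $t=k$; this gives (B) for any smaller positive $c$. And (B) implies $V_t\ge c$ for all $t\ge2$, which excludes (A).

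*Proof (Theorem 3.3):* By Theorem 3.1 it suffices to show that $\sigma_q\le0$. This is clear if $|Y|\le q$. If $|E|\le q$, consider the polytope spanned by the loss vectors $l(y,\cdot)\in\mathbb R^E$ of the predictions in a mixture $w$. Move from $l(w,\cdot)$ in the direction $(-1,\dots,-1)$ as far as the polytope allows. The endpoint lies in a face of dimension at most $q-1$, possibly the polytope itself. By Carathéodory's theorem it is the loss vector of a mixture of at most $q$ predictions. QED

Case (B) does occur. Let predictions be natural numbers and events be sets of natural numbers, with loss 1 if the prediction lies in the set and 0 otherwise. Uniform mixtures on large sets show that $\sigma_s=1$ for all $s$. Even here Theorem 2 limits the number of victims for each fixed $m$.

**7. Zero-One Prediction Games.** The logarithmic gap in Theorem 3.1 can be closed for the games in which success is the frequency of true predictions.

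**Theorem 4.** For the zero-one game with $q$ values the following hold:

4.1. Long run:

- (a) If $q=2$, then $V_t=1/(2^{t+1}-2)$ for all $t$.
- (b) For all $q$ and $t$ we have $V_t\le1/(t+1)$, with equality if $t<q$. In particular, equality always holds for infinitely many values.
- (c) For all finite $q$ and all $t$, we have $\delta_t(q)/360\le V_t\le1.72\,\delta_t(q)$.

4.2. Short run: For each of these upper bounds and all $m$ and $k$, there is a single society whose $d_n^{(t)}$ exceeds the bound by at most
$$\sqrt{\ln m/n}+c\sqrt{\ln k/n}$$
in every world, for all $n\ge1$ and all $t\le k$. Here $c=3/2$ in (a) and (b), and $c=3$ in (c).

*Proof (upper bounds and Theorem 4.2):* For (a) and (c), take the $q$ values as options, weighted by the reference mixture. By (1) and Theorem 1.2,

$$d_n^{(t)}\le(\beta^{q-1}-1)\delta_t(q)+\sqrt{\ln m/n}+(1+h)\sqrt{\ln k/n}.$$

Here $h<\beta^{q-1}-1<1.72$. For $q=2$ we have $\beta^{q-1}-1=1$ and $h=1/2$.

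For (b), apply Lemma 1 to the members' losses relative to the reference mixture, with $h=1/2$ and $Z_n=nZ$, where

$$Z:=\{z\ge0:\ z^{(1)}+\dots+z^{(t)}\le t/(t+1)\text{ for all }t\le k\}.$$

Given the weights $a_i$ of a minimizer $z$, let $y$ assign $1/(j(j+1))$ to the member with the $j$-th largest weight. Then $y\in Z$, and $z+y\in Z_n$ because $Z$ is convex.

Allocate the members to the predictions in $w_n$ by step 3 of the graded strategy, and let $D\ge0$ be the largest final room. By (3), $\sum_ia_iv_n(i)\le D$ for every event. Suppose that $D>0$, and let $r\ge1$ be the number of negative final rooms. Every member chose a room of at least $D$. So each negative room has absolute value at most its last weight minus $D$. As the rooms sum to zero, $D\le a^{(1)}+\dots+a^{(r)}-rD$. By Chebyshev's sum inequality,

$$D\le\frac{a^{(1)}+\dots+a^{(r)}}{r+1}\le\sum_{j\le r}\frac{a^{(j)}}{j(j+1)}\le\sum_ia_iy_i.$$

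For $D=0$ this conclusion is trivial. Thus Lemma 1 applies. Since $z^{(t)}\le n/(t+1)$ on $Z_n$, the claim follows from (1).

*Proof (lower bounds):* We verify the hypothesis of Lemma 2. Given $a$ and $x_1,\dots,x_t$, call the total weight of those who predict a value its *load*. The left side of (4) equals $w(e)$ minus the load of $e$.

(a) The load of the value 1 can take at most $2^t$ values, including 0 and 1. Two consecutive ones differ by at least $1/(2^t-1)$. Let $w(1)$ be their midpoint. Then, whatever is predicted, the load of one of the two values falls short of its weight in $w$ by at least $\delta_t(2)$.

(b) Let $w$ be uniform on $t+1$ values. One of them has load zero.

(c) For $t<q$ the bound follows from (b), since $\delta_t(q)<1/t$. Let $t\ge q$. Order the weights so that $a_1\le\dots\le a_t$, and put $S_j:=a_1+\dots+a_j$, with $S_0=0$. The *overload* of an allocation is $\sum_y(\mathrm{load}(y)-w(y))^+$. Let $\Omega$ be the maximum over $w$ of the minimum overload. It is positive, as there are only finitely many allocations. Total overload equals total shortfall, so (4) holds with $\Omega/q$ on the right. We show that $\Omega\ge1/(224\beta^t)$. This suffices, because $\beta^t>\exp(1)$ implies $\beta^t<1.6(\beta^t-1)$.

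*Step 1.* Fix $j$ and put $C:=S_j/q$. I claim that

$$\sum_{i\le j}(a_i-C)^+\le2\Omega.\tag{5}$$

We may assume that $a_j>C$. Let $w$ give $C$ to each of $q-1$ *small* values and $C+1-S_j$ to one *large* value, and consider any allocation.

Either a member $i\ge j$ chooses a small value, or the large value has load at least $1-S_{j-1}$. In both cases the overload is at least $a_j-C$.

For a second estimate, put $\theta:=1-C/a_j\in[0,1]$. Then $(a_i-C)^+\le\theta a_i$ for $i\le j$, and $(a_i-C)^+\ge\theta a_i$ for $i>j$. Let $A$ be the total weight of the members $i\le j$ on the large value, and $B$ that of the members $i>j$ on small values. The overload of a small value is at least the sum of $(a_i-C)^+$ over its members. So the small values contribute at least $\sum_{i\le j}(a_i-C)^+-\theta A+\theta B$. The large value contributes $(A-B-C)^+\ge\theta(A-B-C)$. Since $\theta C\le a_j-C$, the overload is at least $\sum_{i<j}(a_i-C)^+$. Adding the two estimates proves (5).

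*Step 2.* Put $X_j:=S_j/(2\Omega)$. Keeping only the last $r$ terms of (5) gives

$$X_{j-r}\ge(1-r/q)X_j-1\qquad(0\le r\le j).\tag{6}$$

Let $F(X):=X+6\sqrt X$. We prove $F(X_j)\le112\beta^j$ by induction on $j$. This is clear if $X_j\le64$. Otherwise put $X:=X_j$, $r:=\lceil q/\sqrt X\rceil$, and $u:=r/q$. Then $1/\sqrt X\le u\le1/2$, for either $r=1$ or $u\le2(r-1)/q<1/4$. Also $r\le j$, since otherwise (6), with $j$ in place of $r$, would give $0\ge X/2-1$. With $X':=X_{j-r}$ we have

$$X'\ge(1-u)X-u\sqrt X\ge(1-\tfrac98u)X\ge(1-\tfrac{11}{16}u)^2X,$$

$$\beta^{-r}=(1-1/q)^r\le1-u+\frac{u(r-1)}{2q}\le1-u+\frac u{2\sqrt X}\le1-\tfrac{15}{16}u.$$

It follows that

$$X'-\beta^{-r}X\ge-\tfrac32u\sqrt X,\qquad\sqrt{X'}-\beta^{-r}\sqrt X\ge\tfrac14u\sqrt X.$$

Hence $F(X)\le\beta^rF(X')\le112\beta^j$, completing the induction. For $j=t$ we obtain $1/(2\Omega)\le112\beta^t$. QED

Thus the demon's power declines like $1/t$ while his victims are fewer than the possible events, and geometrically afterwards. Both sides of Theorem 3.1 are needed. For infinitely many values, $V_t=\sigma_t$. For two values, $s(\varepsilon)\le2$, yet $N(\varepsilon)=\lceil\log_2(1+1/(2\varepsilon))\rceil-1$ grows logarithmically.

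The protection of individuals costs nothing in Schurz's long-run guarantee for the mean. In the binary game, the vector $z$ supplied by the proof of Theorem 1 satisfies $\sum_iz_i\le\Phi(z)\le n/2$. So the graded society also has long-run mean deficit at most $1/(2k)$.

**8. Epistemological Conclusions.**

*8.1. What Has Been Justified.* Table 1 collects the long-run results. None of the entries depends on the size of the society.

TABLE 1. BEST LONG-RUN GUARANTEE FOR THE $t$-TH WORST MEMBER.

| Setting | Deficit | Precision |
|---|---|---|
| Binary game | $1/(2^{t+1}-2)$ | Exact |
| Zero-one game, more than $t$ values | $1/(t+1)$ | Exact |
| Zero-one game, finite $q$ | $\delta_t(q)$ | Up to an absolute factor |
| One favorite among $m$ methods, worst game | $\delta_t(m)$ | Up to a factor $m$ either way |
| Arbitrary game | At least $\sigma_t$ | Same limit as $\sigma_t$ for $t\to\infty$ |

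In the binary game one and the same society is optimal for every $t$. A society therefore need not choose between guarding against a few grave failures and guarding against many slight ones. The graded strategy attains, for each number of victims, the best long-run guarantee that any deterministic society can offer against arbitrary finite pools. This is a best-alternative justification in Reichenbach's sense, and it assumes neither a uniform world nor an unpredictable coin.

The dichotomy also settles the role of sharing. Suppose that a game admits, for every tolerance, a collective of some fixed size whose mean deficit stays within that tolerance against every finite pool. Then case (B) is excluded, so case (A) holds. Wherever such a collective justification is available, all but a bounded number of individuals can be approximately optimal on their own records.

*8.2. What Remains to the Skeptic.* No particular person is promised safety. By Lemma 2 the demon may choose his few victims freely, and he may also exchange them over time. What is limited is their number at each late time. If that number is at most $N$, the average member is a victim for at most a fraction $N/k$ of the time in the long run. The members must see the same data and hold distinct places in an agreed numbering. The pool of methods must be finite. For infinite games, Theorem 3 does not assert that the sparse mixtures can be computed. Finally, I have considered only the analytic step of Schurz's argument. The passage from meta-induction to object-induction raises separate questions (Sterkenburg 2020; Bakshi 2025).

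Within these limits, the skeptic's argument from the demon has a definite and small reach. For each of us there is a world in which she is always wrong. But if we predict binary events by the graded strategy, there is no world in which nine of us, at arbitrarily late times, together trail the best accessible method by a tenth of a percentage point, however many of us there are.
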